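# An all-or-nothing law for locating a jump in Lipschitz regression with unknown unimodal errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the location of a single jump, of fixed or vanishing size $\Delta_n$, in a Lipschitz regression function observed on an equidistant design. The errors are i.i.d. with a fixed unknown density $f$. We assume that $f$ is unimodal, has a moment of some positive order, and satisfies a growth condition on the Hellinger distance between its translates. All log-concave and all Student densities qualify. We determine the order of the critical jump size $\delta_n(f)$ in terms of a Hellinger integral of order $1/\log n$. If $\Delta_n=o(\delta_n)$, no estimator is uniformly consistent over the Lipschitz trends, even when $f$ is known. If $|\Delta_n|/\delta_n\to\infty$, a single procedure that uses only the data reproduces, in total variation, the posterior distribution of an oracle who knows the trend, the jump size and $f$. This yields the oracle rate, the oracle average risk for bounded losses, and asymptotically valid confidence intervals. If unimodality is replaced by piecewise monotonicity or compact support, the two statements hold with a gap of at most a factor $\log n$.

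*Keywords:* Adaptation; Change point; Efficiency; Hellinger distance; Irregular errors; Nonparametric regression; Phase transition

## 1. Introduction

A basic question about a jump in an otherwise smooth curve is whether it can be located as precisely as if everything else in the model were known. For a fixed jump, the parametric rate $n^{-1}$ is attainable; see Korostelev (1987), Loader (1996) and Gijbels et al. (1999), and Spokoiny (1998) for adaptive windows. Müller and Song (1997) treated vanishing jumps under a Lipschitz trend. They refined a pilot estimator by comparing local means, and obtained the rate $(n\Delta_n^2)^{-1}$ with a Brownian limit. Their conditions require a finite error variance and imply $n|\Delta_n|^3\to\infty$.

These methods rest on local averages or least squares. The information about a jump, however, depends on the error law. With uniform errors and a known trend, for instance, the rate is $(n|\Delta_n|)^{-1}$.

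Unknown distributions have mostly been studied in models without a nonparametric trend. Dümbgen (1991) obtained rates and limit laws. Ritov (1990) proved efficiency when the two distributions approach each other along a regular parametric family, and Yu (2015) constructed adaptive estimators in threshold regression. Verzelen et al. (2023) determined detection and localization limits for piecewise constant means with sub-Gaussian noise. Adaptation to irregular errors for a single location parameter is studied by Compton and Valiant (2025) and Wang and Gao (2026).

Here both the trend and the error density are unknown. We observe

$$y_i=\theta_i+\varepsilon_i,\qquad \theta_i=h(i/n)+\Delta_n1\{i>\tau\},\qquad i=1,\dots,n. \tag{1.1}$$

The function $h$ is Lipschitz continuous, and the $\varepsilon_i$ are i.i.d. with density $f$. The change point $\tau$ is an integer, so errors must be divided by $n$ to obtain rates on the design interval.

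Put $p_i=f(\cdot-h(i/n))$ and $q_i=p_i(\cdot-\Delta_n)$. An oracle who knows $f$, $h$ and $\Delta_n$ can compute the posterior under the uniform prior,

$$\pi^*(k)\ \propto\ \prod_{i\le k}p_i(y_i)\prod_{i>k}q_i(y_i),\qquad 1\le k\le n. \tag{1.2}$$

This vector is a sufficient statistic in the oracle's problem.

For unimodal $f$ satisfying (A1) and (A2) below, we show that there are two regimes, separated by an explicit jump size $\delta_n$. For jumps of smaller order, no estimator does better than guessing in the worst case. For jumps of larger order, $\pi^*$ itself can be recovered from the data. The critical order is $(\log n/n)^{1/3}$ for normal or Cauchy errors, $(\log n/n)^{1/2}$ for exponential errors, and $n^{-1/2}$ for uniform errors.

Two observations drive the proof. First, at resolution $t$ both a Lipschitz trend and the error density can be described with $O(1/t)$ bits, so learning $f$ costs no more than learning $h$. Second, near the threshold the evidence for a jump may consist of a few observations beyond a steep edge of $f$. The false alarm probability of such evidence is too small to be read off our density estimate, but it can be calibrated on the rest of the series.

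Section 2 gives the procedure and the main results, and Section 3 constructs the pilot estimator. Section 4 proves the results on consistency. Section 5 proves the oracle property and its consequences.

## 2. Proposed procedure and main results

For densities $p,q$, let $H^2(p,q)=1-\int\sqrt{pq}$. Write $f_t=f(\cdot-t)$ and

$$D(t)=H^2(f,f_t),\qquad D_n=D(\Delta_n).$$

With $a=1/\log n$, define

$$A_n^{\pm}(t)=\sup_{0\le s\le t}\Big(1-\int f_{\pm s}^{\,1-a}f^{\,a}\Big),\qquad A_n=\min(A_n^+,A_n^-).$$

The critical jump size is

$$\delta_n=\inf\{t>0:\ ntA_n(t)\ge1\}. \tag{2.1}$$

Informally, the trend can absorb a jump of size $t$ within about $nt$ observations, on either side of the jump. The quantity $A_n^\pm(t)\log n$ acts as a Kullback–Leibler divergence in which the log likelihood ratio is cut off at $\log n$.

We also use

$$\rho_n=\inf\{t>0:ntD(t)\ge1\},\qquad \bar\delta_n=\inf\{t>0:ntD(t)\ge\log n\}.$$

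By continuity, the defining inequalities are equalities at $\delta_n$, $\rho_n$ and $\bar\delta_n$.

The density $f$ is fixed, while $h$ and $\tau$ may depend on $n$. The assumptions are as follows.

**(A1)** Either $f$ is piecewise monotone with finitely many pieces and $\int|x|^\gamma f(x)\,dx<\infty$ for some $\gamma>0$, or $f$ has compact support.

**(A2)** For some $\alpha,C>0$, we have $D(s)\le C(s/t)^\alpha D(t)$ whenever $0<s\le t\le1$.

**(A3)** For constants $L>0$ and $0<\kappa<1/2$, the function $h$ is $L$-Lipschitz, $|h(0)|\le L$, $0<|\Delta_n|\le L$, and $\kappa\le\tau/n\le1-\kappa$.

**(A4)** The density $f$ is unimodal and $|\Delta_n|/\delta_n\to\infty$.

Without unimodality we use instead:

**(A4′)** $|\Delta_n|/\bar\delta_n\to\infty$.

Condition (A2) holds if $D(t)$ has the exact order of a power of $t$ near zero, and hence if the Fisher information is finite. By Lemma 4.1 it also holds for every bounded unimodal density that has a jump or is Lipschitz near its mode. This includes every log-concave density. The same lemma gives $\delta_n\le\bar\delta_n\le C\delta_n\log n$ under (A2).

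**A selection rule.** We use selection by pairwise tests, as in Le Cam (1973) and Birgé (2006), with the test function of Baraud and Birgé (2018):

$$T_{p,q}=\frac{\sqrt q-\sqrt p}{\sqrt q+\sqrt p},\qquad 0/0=0.$$

Consider finitely many candidates $P=(P_i)$ for the densities of a set of observations, with penalties $\operatorname{pen}(P)$. Put $\mathbf H^2(P,Q)=\sum_iH^2(P_i,Q_i)$. Say that $Q$ beats $P$ if

$$\frac1{16}\sum_iT_{P_i,Q_i}(y_i)\ge \operatorname{pen}(Q)-\operatorname{pen}(P).$$

The rule selects a $P$ that minimizes $R(P)=\max\{\mathbf H^2(P,Q):Q\text{ beats }P\}$.

**Subsamples.** Steps 1–3 below are run twice, once on the odd and once on the even indices. Each half consists of eleven residue classes modulo 22, denoted $S_1,\dots,S_{11}$. Within a class, $B^-(k,N)$ is the block of the last $N$ indices not exceeding $k$, and $B^+(k,N)$ is the block of the first $N$ indices exceeding $k$. Let $\mathcal N$ be the set of powers of two in $[1,n^{3/4}]$.

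**Step 1: the error density.** For $j\ge0$, cut $\{1,\dots,n\}$ at the multiples of $n2^{-j}$ and at one further integer. Consider sequences $\vartheta$ that are constant on the resulting pieces, with values in $2^{-j}\mathbb Z\cap[-n,n]$. If the first value and the successive differences are $2^{-j}z_l$, set

$$\operatorname{pen}(\vartheta)=1+j+\log n+\sum_l(1+|z_l|).$$

Then $\sum e^{-\operatorname{pen}(\vartheta)}\le1$. Lemma 4.3 provides a universal countable family $\mathcal G$ of densities with penalties. Apply the selection rule on $S_1$ to the candidates $(g(\cdot-\vartheta_i))_i$, $g\in\mathcal G$, whose total penalty $\operatorname{pen}(g)+\operatorname{pen}(\vartheta)$ is at most $n$.

Call the selected density $\hat f$, and put $\hat D(t)=H^2(\hat f,\hat f_t)$. Let $\hat w$ and $\hat m$ be the smallest $N\in\mathcal N$ for which $N\hat D(N/n)$ is at least $1$ and at least $\log n$, respectively.

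For a block $B$ of $N$ observations, the level estimate $\hat u(B)$ is obtained by applying the selection rule, without penalties, to the common densities $\hat f_u$ with $u\in(N/n)\mathbb Z\cap[-2n,2n]$.

**Step 2: the pilot.** Using $S_2,\dots,S_9$, compute the location $\tilde\tau$ and the length $\tilde N\in\mathcal N$ defined in Section 3. Put $\bar N=\max(\tilde N,\hat w)$.

**Step 3: refinement.** Let $\hat p$ and $\hat q$ be the translates of $\hat f$ by the level estimates of the blocks $B^-(\tilde\tau-22\bar N,\bar N)$ and $B^+(\tilde\tau+22\bar N,\bar N)$ in $S_{10}$. Define

$$\check\tau=\operatorname*{arg\,max}_{|k-\tilde\tau|\le22\bar N}\ \sum_{i\in S_{11},\ k<i\le\tilde\tau+22\bar N}T_{\hat p,\hat q}(y_i),$$

and set

$$\hat d=H^2(\hat p,\hat q),\qquad \hat e=\hat D(\bar N/n)+1/\hat w,\qquad V=\{i:|i-\check\tau|\le \hat d^{-3/4}\hat e^{-1/4}\}.$$

**Step 4: the estimated posterior.** Following the sample splitting device of Schick (1986), each half is evaluated with the estimates from the other. Attach a superscript $\nu\in\{0,1\}$ to objects computed from indices of parity $\nu$. Let

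$$\hat{\mathcal L}^\nu(k)=\prod_{i\le k}\hat p^\nu(y_i)\prod_{i>k}\hat q^\nu(y_i),$$

where the products run over the $i\in V^\nu$ of the opposite parity. The output is the probability vector

$$\hat\pi(k)\ \propto\ \hat{\mathcal L}^0(k)\,\hat{\mathcal L}^1(k)\,1\{k\in V^0\cap V^1\}. \tag{2.2}$$

Ties are broken by a fixed rule, and $\hat\pi$ is uniform if a step is undefined. None of $f,h,\Delta_n,L,\kappa,\alpha,\gamma$ enters the construction.

**Theorem 2.1.** *Let $f$ be any density and let $\Delta_n=o(\delta_n)$. For every $\xi>0$,*

$$\limsup_{n\to\infty}\ \sup_{\hat\tau}\ \inf_{h,\tau}\ P(|\hat\tau-\tau|\le\xi n)\le\frac{2\xi}{1-2\kappa}.$$

*The infimum is over $h,\tau$ satisfying (A3), and the estimators may use $f$, $\Delta_n$ and $L$.*

**Theorem 2.2.** *Assume (A1)–(A3), and either (A4) or (A4′). Then*

$$\sum_{k=1}^n|\hat\pi(k)-\pi^*(k)|\longrightarrow0\quad\text{in probability}. \tag{2.3}$$

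Since $h$ and $\tau$ may vary with $n$, the convergence is uniform over the $h,\tau$ allowed by (A3).

Let $\hat\Pi$ be the distribution function of $\hat\pi$, and let $\hat\tau$ be a median.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, the following hold.*

(A) *$|\hat\tau-\tau|=O_p(1/D_n)$.*

(B) *For $0<\beta<1$, the interval $\{k:\hat\Pi(k)\ge\beta/2,\ \hat\Pi(k-1)\le1-\beta/2\}$ contains $\tau$ with probability at least $1-\beta-o(1)$. If $\Delta_n\to0$, this probability tends to $1-\beta$.*

(C) *Let $\ell_n(x,k)\in[0,1]$ be arbitrary losses on finite decision spaces, and let $\hat x$ minimize $\sum_k\hat\pi(k)\ell_n(x,k)$. The average risk $n^{-1}\sum_{\tau=1}^nE_\tau\ell_n(\hat x,\tau)$ is within $o(1)$ of the smallest average risk attainable when $f$, $h$ and $\Delta_n$ are known.*

(D) *If $\Delta_n\to0$ and $f$ is absolutely continuous with finite Fisher information $I$, then $I\Delta_n^2(\hat\tau-\tau)$ converges in distribution to the median of the random density proportional to $\exp\{W(t)-|t|/2\}$. Here $W$ is a two-sided Brownian motion.*

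For vanishing jumps the rate in (A) is optimal even for the oracle, since change points $k$ places apart have Hellinger affinity $(1-D_n)^k$. Part (D) involves the limit process of Müller and Song (1997), with the error variance replaced by $1/I$.

The following orders illustrate the results.

| Error law | Critical size $\delta_n$ | Error $1/(nD_n)$ on the design interval |
|---|---|---|
| Normal, Laplace, Cauchy | $(\log n/n)^{1/3}$ | $n^{-1}\Delta_n^{-2}$ |
| Exponential | $(\log n/n)^{1/2}$ | $n^{-1}\lvert\Delta_n\rvert^{-1}$ |
| Uniform | $n^{-1/2}$ | $n^{-1}\lvert\Delta_n\rvert^{-1}$ |
| Beta$(b,b)$, $1<b<2$ | $n^{-1/(1+b)}$ | $n^{-1}\lvert\Delta_n\rvert^{-b}$ |

In the first two rows, $1-\int f_s^{1-a}f^a\le a\int f_s\log(f_s/f)\le CaD(s)$ for small $s>0$, so $\delta_n\asymp\bar\delta_n$. In the last two, a shift in either direction moves mass of order $D(s)$ outside the support, so $\delta_n\asymp\rho_n$.

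We make no claim about jumps of the exact order $\delta_n$, or about uniformity in $f$. The procedure involves exhaustive minimization and is meant to show what is statistically possible, rather than to be a practical algorithm.

## 3. A self-calibrating pilot estimator

An *alarm* is a triple $(k,N,t)$ indicating that $\theta$ changes by at least about $t$ within $22N$ places of $k$. Only $k\in[n^{4/5},n-n^{4/5}]$ is considered. We generate alarms of two kinds and let $(\tilde\tau,\tilde N,\tilde t)$ be the alarm with the largest slope $t/N$.

The alarms of the first kind compare level estimates. Using blocks in $S_2$, they are the triples

$$\big(k,\ \hat m,\ |\hat u(B^+(k,\hat m))-\hat u(B^-(k,\hat m))|\big).$$

They suffice under (A4′). Alarms of the second kind are needed when $\delta_n$ is of smaller order than $\bar\delta_n$.

Fix $N\in\mathcal N$ and a power of two $t\in[1/n,1]$. Let $I_0=[-t,t]$ and $I_j=((j-1)t,jt]$ for $j\ge1$. A *template* consists of an integer $s\in[1,n]$ and a function

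$$\varphi=\max_{j\in J}\lambda_j1_{I_j},$$

where $J\subset\{0,\dots,n^2\}$, $|J|\le\log n$, and the $\lambda_j$ are integers in $[1,\log n]$. There are at most $\exp(C\log^2n)$ pairs of templates. For $z\in\mathbb R^N$ and integers $l\ge0$, put

$$U_l(z)=\sup\Big\{u:\ \sum_i\varphi(z_i-u+v_i)\ge s\ \text{ for some }v\in[-lt,lt]^N\Big\},$$

with $\sup\emptyset=-\infty$. Define $U'_l$ in the same way from a second template, and let

$$G_l(z,z')=U_l(z')+U_l'(-z).$$

For suitable templates, $G_l$ acts as a lower confidence bound for the difference between the levels of two blocks. For scalars $b,b'$, vectors $v,v'\in[-t,t]^N$ and $l\ge1$, the definition gives

$$G_{l-1}(z,z')\le G_l(z+b+v,\ z'+b'+v')-(b'-b)\le G_{l+1}(z,z'). \tag{3.1}$$

To choose the templates, divide $S_3$ into $M=\lfloor|S_3|/(2N)\rfloor$ disjoint windows, each made of two adjacent blocks of size $N$. Call a pair of templates *admissible* if $G_5\ge40t$ in at most one window. Among the admissible pairs, select one that maximizes the number of windows with $G_1\ge0$.

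With the selected pair, $(k,N,t)$ is an alarm of the second kind if

$$G_3\big(y_{B^-(k,N)},\,y_{B^+(k,N)}\big)\ge40t$$

in each of the six classes $S_4,\dots,S_9$, or if this holds in all six with the two blocks interchanged. If no pair is admissible, $(N,t)$ produces no alarms.

**Theorem 3.1.** *Under the assumptions of Theorem 2.2,*

$$P(|\tilde\tau-\tau|\le22\tilde N)\to1\qquad\text{and}\qquad \tilde N=o_p(n|\Delta_n|).$$

## 4. Proofs: Consistency

Throughout, $n$ is large and $F$ is the law with density $f$. The positive constants $c,C$ may depend on $f$, $L$ and $\kappa$.

**Lemma 4.1.** (A) *For every density, $D(t)\ge ct^2$ on $[0,1]$, and*

$$2aD(t)\le A_n(t)\le2\sup_{0\le s\le t}D(s),\qquad \delta_n\le\bar\delta_n\le C(\log n/n)^{1/3},\qquad n\delta_n\to\infty.$$

(B) *Under (A2), $cD(s)\le D(t)\le C(t/s)^2D(s)$ for $0<s\le t$, and (A2) extends to any bounded range of $t$. Moreover,*

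$$cn^{-1/(1+\alpha)}\le\rho_n\le C\delta_n,\qquad \bar\delta_n\le C\rho_n\log n.$$

(C) *A bounded unimodal density satisfies (A2) if it has a jump or is Lipschitz near its mode.*

**Proof.** The function $D$ is continuous, positive away from zero, and tends to one at infinity. Also, $\sqrt D$ is subadditive. Choosing an integer $k$ with $kt\in[1,2]$ gives $D(t)\ge D(kt)/k^2\ge ct^2$.

The map $b\mapsto1-\int f_s^{1-b}f^b$ is nonnegative and concave on $(0,1)$, and equals $D(s)$ at $1/2$. Its value at $a$ therefore lies between $2aD(s)$ and $2D(s)$. This proves (A), since $n\delta_n=1/A_n(\delta_n)$ and $\delta_n\to0$.

In (B), the first inequality and the extension of (A2) follow from (A2) and $\inf_{t\ge1}D(t)>0$. The second follows from $D(t)\le k^2D(t/k)$ with $k=\lceil t/s\rceil$. The remaining claims follow from $D(t)\le Ct^\alpha$, $A_n\le CD$ and the definitions.

For (C), a jump gives $D(t)\ge ct$ for small $t$, while $D(t)\le\frac12\int|f-f_t|\le t\sup f$. Now suppose that $f$ is Lipschitz near its mode, which we place at zero. Let $t$ be small and $k=\lfloor t/s\rfloor$. For $x\notin[-t,0]$, the function $\sqrt f$ is monotone on $[x,x+t]$. Its squared increment there is at least the sum of $k$ squared increments over steps of length $s$. Integration gives $2D(t)\ge k(2D(s)-Cts^2)$. By (A), $D(s)\le C(s/t)D(t)$. ∎

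**Lemma 4.2.** *For densities $g,p,q$,*

$$\int e^{T_{p,q}/16}g\le\exp\{H^2(g,p)-H^2(p,q)/64\}. \tag{4.1}$$

*If independent observations have densities $P^\circ=(P_i^\circ)$, then the selected $\hat P$ satisfies, for every candidate $P$ and $x\ge0$,*

$$\Pr\big(\mathbf H^2(\hat P,P)>x\big)\le e^{\mathbf H^2(P^\circ,P)+\operatorname{pen}(P)}\sum_{Q:\,\mathbf H^2(P,Q)>x}e^{-\mathbf H^2(P,Q)/64-\operatorname{pen}(Q)}. \tag{4.2}$$

**Proof.** Write $T=T_{p,q}$, $d=\sqrt q-\sqrt p$ and $u=\sqrt g-\sqrt p$. Then $\sqrt g=\frac12(\sqrt p+\sqrt q)+(u-d/2)$. Expanding the square and using $\int(q-p)=0$ and $|T|\le1$, we obtain

$$\int Tg\le\langle d,u-d/2\rangle+\|u-d/2\|_2^2=\|u\|_2^2-\tfrac14\|d\|_2^2.$$

Also $\int T^2g\le2\|d\|_2^2+2\|u\|_2^2$. Now (4.1) follows from $e^x\le1+x+x^2$ for $|x|\le1$.

One of $\hat P,P$ beats the other, so $\mathbf H^2(\hat P,P)\le\max(R(\hat P),R(P))=R(P)$. Markov's inequality, (4.1) and a union bound give (4.2). ∎

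**Lemma 4.3.** *There is a countable family $\mathcal G$ of densities, with $\sum_{g\in\mathcal G}e^{-\operatorname{pen}(g)}\le1$, that has the following property. For every $f$ satisfying (A1) and (A2) and every $t\in(0,1]$, some $g\in\mathcal G$ satisfies*

$$H^2(f,g)\le CD(t),\qquad \operatorname{pen}(g)\le C/t.$$

**Proof.** We construct one family for each alternative in (A1), take their union, and add $\log2$ to the penalties. It suffices to consider small $t$.

*Piecewise monotone densities.* Let $I$ be an interval with $|I|\le1$, and let $k=\lceil|I|^{-1/2}\rceil$. One of the translates $I+s$, $s=|I|,\dots,k|I|$, has mass at most $1/k$. Hence

$$F(I)\le2/k+4D(s)\le C|I|^{\min(1,\alpha)/2}.$$

Thus, for some integer $K$, the density $f$ belongs to the class $\mathcal F_K$ defined by these conditions:

- there are at most $K$ monotone pieces, with finite endpoints in $[-K,K]$;
- $F(I)\le K|I|^{1/K}$ for all intervals $I$;
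- $F(|x|>X)\le KX^{-1/K}$ for all $X>0$.

We claim that $\mathcal F_K$ has Hellinger entropy at most $C_K/t$ at accuracy $t$. Monotone functions with values in $[0,B]$ on an interval of length $b$ have $L^2$ entropy at most $CB\sqrt b/t$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

Consider a decreasing piece with left endpoint $u$, extended by zero to the right. On $u+(2^j,2^{j+1}]$, $j\in\mathbb Z$, it is bounded by $C_K2^{-j-|j|/K}$. Approximate its square root on this interval with accuracy $t2^{-|j|/(4K)}$. The squared errors sum to at most $C_Kt^2$, and the entropies sum to at most $C_K/t$.

Translating the piece by $s$ changes its square root by at most $(2K|s|^{1/K})^{1/2}$ in $L^2$. Discretizing $u$ therefore adds only $C_K\log(1/t)$ to the entropy. Increasing pieces are treated symmetrically, which proves the claim.

Take minimal $2^{-l}$-nets in $\mathcal F_K$ for all $K,l\ge1$. Give each element the penalty $K+l$ plus the logarithm of the size of its net. This family works because $t^2\le CD(t)$.

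*Densities supported in $[-K,K]$.* Choose $j$ with $2^{-j}\asymp t$ and expand $\sqrt f$ in the Haar basis. The squared $L^2$ distance from $\sqrt f$ to its averages on dyadic cells of length $2^{-l}$ is at most

$$2^l\int_0^{2^{-l}}2D(s)\,ds\le CD(2^{-l}).$$

Thus, for $l\le j$, the $O(2^l)$ coefficients at level $l$ have sum of squares at most $C4^{j-l}D(t)$. The same bound with $l=0$ covers the scaling coefficients.

Keep the levels below $j$, and round their coefficients to multiples $z2^{-k}$, where $4^{-k}\asymp2^{-j}D(t)$. Then $k=O(j)$, and the total squared error is at most $CD(t)$. Charge $K+j+k+2$ for the parameters and $2+2\log(1+|z|)$ for each coefficient. These penalties satisfy the required summability condition.

The mean of $z^2$ at level $l$ is at most $C8^{j-l}$. By Jensen's inequality, the total penalty is at most $C\sum_{l\le j}2^l(1+j-l)\le C/t$. Squaring and normalizing the approximation gives the required density. ∎

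**Lemma 4.4.** *Under (A1)–(A3), there is an event $E_n$ determined by $S_1$, with $P(E_n)\to1$, on which*

$$\eta_n^2:=H^2(\hat f,f_\zeta)\le CD(\rho_n),\qquad \hat w\asymp n\rho_n,\qquad \hat m\asymp n\bar\delta_n.$$

*Here $\zeta$ is a random offset determined by $S_1$, with $|\zeta|\le n+3L$.*

**Proof.** In Step 1, take $2^{-j}\asymp\rho_n$ and put the extra cut at $\tau$. Rounding $\theta$ gives a sequence $\vartheta$ with $\max_i|\vartheta_i-\theta_i|\le C\rho_n$ and $\operatorname{pen}(\vartheta)\le C/\rho_n$. Combine it with the density from Lemma 4.3 for $t=\rho_n$. Since $nD(\rho_n)=1/\rho_n$, the resulting candidate satisfies

$$\mathbf H^2(P^\circ,P)+\operatorname{pen}(P)\le C/\rho_n=o(n).$$

By (4.2), $\mathbf H^2(\hat P,P^\circ)\le CnD(\rho_n)$ with probability tending to one. Some index $i\in S_1$ then contributes at most $CD(\rho_n)$. Take $\zeta=\theta_i-\hat\vartheta_i$, where $\hat\vartheta$ is the selected sequence.

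The triangle inequality gives

$$\big|\hat D^{1/2}-D^{1/2}\big|\le2\eta_n. \tag{4.3}$$

Let $(t,\lambda)$ be $(\rho_n,1)$ or $(\bar\delta_n,\log n)$, so that $ntD(t)=\lambda$ and $\eta_n^2\le CD(t)$. Let $\xi$ be a small constant. If $N\le\xi nt$, then $N\hat D(N/n)\le C\xi\lambda<\lambda$. If $nt/\xi\le N\le2nt/\xi$, then (A2) and (4.3) give $\hat D(N/n)\ge D(t)$, and so $N\hat D(N/n)\ge\lambda$. This proves the claims about $\hat w$ and $\hat m$. ∎

**Lemma 4.5.** *For every $K$ there is a $K'$ such that the following holds on $E_n$. Let $B$ be a block outside $S_1$ of size $N\in\mathcal N$, with $N\ge\hat w$, and put $r=N/n$. If $|\theta_i-b|\le Kr$ on $B$ for some $|b|\le3L$, then*

$$P\big(|\hat u(B)+\zeta-b|>K'r\ \big|\ S_1\big)\le\exp\{-KND(r)\}.$$

**Proof.** We have $\lambda:=ND(r)\ge c$ and $\eta_n^2\le CD(r)$. Let $P$ be the candidate whose level is closest to $b-\zeta$. Then $\mathbf H^2(P^\circ,P)\le C_K\lambda$.

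A candidate $j$ grid steps away has squared distance $N\hat D(jr)$ from $P$. Since $|j|\le4n^2$ and $1/r\ge n^{1/4}$,

$$D(jr)\ge c\min(|j|,1/r)^\alpha D(r)\ge c|j|^{\alpha/8}D(r).$$

By (4.3), the same lower bound holds for $\hat D(jr)$, with a smaller constant, once $|j|$ exceeds a constant. In particular, $\sum_j\exp\{-N\hat D(jr)/128\}\le C$.

For large $j_0$, (4.2) now bounds the probability of an error of more than $j_0$ grid steps by $C\exp\{(C_K-cj_0^{\alpha/8})\lambda\}$. Choose $j_0$ large enough. ∎

The next lemma shows that the part of $A_n^+$ not accounted for by $aD$ is captured by a template.

**Lemma 4.6.** *Let $f$ be unimodal with mode zero and satisfy (A1) and (A2). For $1/n\le t\le1$ there is a template function $\varphi$ whose mean $\mu=E\varphi(\varepsilon_1)$ satisfies*

$$A_n^+(t)\le Ca\{D(t)+\mu\}+Cn^{-2}. \tag{4.4}$$

*If $N\in\mathcal N$ and $N\mu\ge C_0\log n$, for a sufficiently large constant $C_0$, then with $s=\lceil N\mu/2\rceil$ and $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)$,*

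$$P(U_0(\varepsilon)\ge0)\ge1-\frac{4\log n}{N\mu},\qquad P(U_6(\varepsilon)\ge20t)\le\frac1{2n^2}. \tag{4.5}$$

**Proof.** The masses $m_j=F(I_j)$ are nonincreasing. Put $\ell(x)=\min(\log n,\log x)$ and

$$J=\{j:\ m_j\ge n^{-2},\ m_j\ge e^{20}m_{j+3}\},\qquad \lambda_j=\lfloor\ell(m_j/m_{j+3})\rfloor\ge20.$$

Within a residue class modulo 3, the masses of successive elements of $J$ decrease by a factor of at least $e^{20}$. Hence $|J|\le\log n$. Also $jm_j\le1$, so $J\subset\{0,\dots,n^2\}$. These choices therefore define a template function, with $\varphi=0$ if $J$ is empty, and $\mu\ge\frac12\sum_J\lambda_jm_j$.

For $0\le u\le t$, write

$$1-\int f_u^{1-a}f^a=\int\chi(f(x),f(x+u))\,dx,\qquad \chi(p,q)=(1-a)p+aq-p^{1-a}q^a.$$

If $p\le8e^{20}q$, then

$$\chi(p,q)\le a\{p\log(p/q)-p+q\}\le Ca(\sqrt p-\sqrt q)^2.$$

Otherwise $\chi(p,q)\le ap\,\ell(p/q)$. The first case contributes at most $CaD(t)$. It remains to bound

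$$\int f(x)\,\ell\Big(\frac{f(x)}{f(x+u)}\Big)1\{f(x)>8e^{20}f(x+u)\}\,dx. \tag{4.6}$$

The integrand vanishes when $x+u<0$. For $x\in I_{j+1}$ with $j\ge1$, we have $f(x)\le m_j/t$ and $f(x+u)\ge m_{j+3}/t$. This interval contributes at most

$$\omega_j:=m_j\,\ell(m_j/m_{j+3})\,1\{m_j\ge e^{20}m_{j+3}\},$$

where $\omega_j=0$ if $m_j=0$.

On $I_0$, put $\psi(x)=tf(x)/m_0$. If $x+u>0$, the ratio in (4.6) is at most $\psi(x)m_0/m_3$. Hence $I_0$ contributes at most

$$C\omega_0+C\int f\log\psi\,1\{\psi>8\}\le C\omega_0+C\sum_{k\ge1}F(\psi>2^{k+2}).$$

Since $\int_{I_0}\psi=t$, unimodality shows that $\{\psi>2^k\}$ is an interval of length at most $2^{-k}t$. Consequently $f(x+2^{-k}t)\le f(x)/4$ almost everywhere on $\{\psi>2^{k+2}\}$. By (A2),

$$\sum_{k\ge1}F(\psi>2^{k+2})\le8\sum_{k\ge1}D(2^{-k}t)\le CD(t).$$

Finally, $\sum_J\omega_j\le4\mu$, and geometric decay gives $\sum_{j\notin J}\omega_j\le Cn^{-2}\log n$. This proves (4.4).

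The first bound in (4.5) is Chebyshev's inequality, since $\varphi$ is integer valued and $0\le\varphi\le\log n$.

For the second, let $\varphi^*(x)=\max_{|v|\le7t}\varphi(x+v)$. If $U_6(\varepsilon)\ge20t$, then $\sum_i\varphi^*(\varepsilon_i-u)\ge s$ for some $u\in t\mathbb Z$ with $u\ge19t$. For any such $u$ and $j\in J$, monotonicity gives

$$F(I_j+u+[-7t,7t])\le16m_{j+3}\le16e^{-\lambda_j}m_j.$$

It follows that

$$Ee^{\varphi^*(\varepsilon_1-u)/2}\le1+16\sum_Je^{-\lambda_j/2}m_j\le1+\mu/8.$$

The probability for a given $u$ is thus at most $e^{-N\mu/8}$.

By (A1), $f$ has a finite moment of some order $\gamma>0$. Outside an event of probability $Cn^{-3}$, all $|\varepsilon_i|$ are at most $n^{4/\gamma}$, and only $Cn^{1+4/\gamma}$ values of $u$ are relevant. A union bound completes the proof. ∎

Call $(N,t)$ *steep* if $t\ge100LN/n$. Write $G_l(\varepsilon)$ for the statistic evaluated on two blocks of errors.

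**Lemma 4.7.** (A) *With probability tending to one, every alarm $(k,N,t)$ of the second kind with $(N,t)$ steep satisfies $|k-\tau|\le22N$ and $t\le2|\Delta_n|$.*

(B) *Let $(N,t)$ be deterministic and steep, with $40t\le|\Delta_n|$. Suppose that some pair of templates satisfies*

$$P(G_0(\varepsilon)\ge0)\ge1-\xi,\qquad P(G_6(\varepsilon)\ge40t)\le n^{-2}.$$

*Then $(\tau,N,t)$ is an alarm with probability at least $1-6\xi-o(1)$.*

**Proof.** For steep $(N,t)$, the trend varies by at most $t/2$ over a window. By (3.1), in all but at most one of the $M\ge cn^{1/4}$ windows of $S_3$,

$$G_{l-1}(\varepsilon)\le G_l(y)\le G_{l+1}(\varepsilon). \tag{4.7}$$

A pair with $P(G_4(\varepsilon)\ge40t)>n^{-1/5}$ is therefore admissible with probability at most

$$M(1-n^{-1/5})^{M-2}\le\exp(-cn^{1/20}).$$

There are only $\exp(C\log^2n)$ choices of $N$, $t$ and templates. With probability tending to one, no such pair is admissible for any steep $(N,t)$.

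Condition on $S_3$ and assume this event. If $\theta$ varies by at most $t$ on $(k-22N,k+22N]$, then $G_3(y)\le G_4(\varepsilon)$ in each test class. An alarm at $(k,N,t)$ then has probability at most $2n^{-6/5}$. There are $O(n\log^2n)$ triples, so with probability tending to one there is no such alarm. Any other steep alarm has the jump inside its window, and $|\Delta_n|\ge t/2$. This proves (A).

For (B), (4.7) shows that the given pair is admissible with probability tending to one. By Hoeffding's inequality and a union bound, the frequencies of $\{G_0(\varepsilon)\ge0\}$ and $\{G_2(\varepsilon)\ge0\}$ among the $M$ windows differ from their probabilities by $o_p(1)$, uniformly over all pairs. By (4.7) and the selection criterion, the selected pair therefore satisfies

$$P(G_2(\varepsilon)\ge0\mid S_3)\ge1-\xi-o_p(1)$$

for fresh errors. At $k=\tau$, with the blocks ordered according to the sign of $\Delta_n$, (3.1) gives $G_3(y)\ge|\Delta_n|+G_2(\varepsilon)$. Apply this in the six test classes. ∎

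**Proof of Theorem 3.1.** By passing to subsequences, it suffices to consider two cases.

*Case I: $\bar\delta_n=o(|\Delta_n|)$.* On $E_n$ we have $\hat mD(\hat m/n)\ge c\log n$. By Lemma 4.5 and a union bound, all level estimates for blocks of size $\hat m$ that do not straddle the jump have error $O_p(\bar\delta_n)$, apart from the common offset $\zeta$. Hence the alarms of the first kind with $|k-\tau|>22\hat m$ have $nt/N=O_p(1)$ uniformly. The alarm at $k=\tau$ has $nt/N\to\infty$ in probability.

*Case II: $|\Delta_n|=O(\bar\delta_n)$ and (A4) holds.* Now $\theta$ varies by $O(\bar\delta_n)$ over every window of length $44\hat m$. The same argument gives $nt/N=O_p(1)$ uniformly over all alarms of the first kind.

Fix a large $K$, and choose powers of two

$$N\in[Kn\delta_n,2Kn\delta_n),\qquad t\in[K^2\delta_n,2K^2\delta_n).$$

By Lemma 4.1, these lie in the permitted ranges. They satisfy $nt/N\ge K/2$, and eventually $40t\le|\Delta_n|$. Since $\delta_n=o(\bar\delta_n)$,

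$$aD(t)\le CaD(\bar\delta_n)=\frac C{n\bar\delta_n}=o\Big(\frac1{n\delta_n}\Big),\qquad\text{whereas}\qquad A_n^\pm(t)\ge\frac1{n\delta_n}.$$

The law of $G_l(\varepsilon)$ is unchanged when $f$ is translated, so we may place the mode at zero. Apply Lemma 4.6 to $f$ and to its reflection. By (4.4), both templates have $N\mu\ge cK\log n$, with $c$ independent of $K$. By (4.5), Lemma 4.7(B) applies with $\xi=C/K$. Thus an alarm with $nt/N\ge K/2$ exists with probability at least $1-C/K-o(1)$.

In both cases, $n\tilde t/\tilde N\to\infty$ in probability. With probability tending to one, therefore, one of two things happens.

- The selected alarm is of the second kind and steep. Lemma 4.7(A) then gives $|\tilde\tau-\tau|\le22\tilde N$ and $\tilde N/(n|\Delta_n|)\le2\tilde N/(n\tilde t)$.
- We are in Case I, and the selected alarm is of the first kind with $|\tilde\tau-\tau|\le22\hat m$. Then $\tilde N=\hat m\le Cn\bar\delta_n=o(n|\Delta_n|)$.

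Both assertions follow. ∎

**Proof of Theorem 2.1.** Let $m=\lceil n|\Delta_n|/L\rceil$. By Lemma 4.1, $m=o(n\delta_n)$ and $m=o(n^{3/4})$.

For a change point $k$, let $h$ move linearly from $0$ to $-\Delta_n$ over the $m$ steps immediately before $k$, or over the $m$ steps immediately after $k$, and be constant elsewhere. Then $h$ is $L$-Lipschitz. At most $m$ of the $\theta_i$ are nonzero, and these have a common sign and modulus at most $|\Delta_n|$. The two placements give opposite signs. Choose the sign that attains the minimum in $A_n(\delta_n)$.

Let $P_k$ be the resulting joint density, and let $P_0$ correspond to $\theta\equiv0$. Then

$$1-\int P_k^{1-a}P_0^a\le mA_n(\delta_n)=\frac m{n\delta_n}\to0.$$

Under $P_k$, the ratio $X=P_0/P_k$ has mean at most one. Hence the nonnegative variable $1-a+aX-X^a$ has mean $o(1)$. It is at least $1-a-e^{-1/10}$ when $X\le n^{-1/10}$. Therefore $P_k(X\le n^{-1/10})\to0$.

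We finish with the usual truncated second moment argument; compare Ingster and Suslina (2003). Fix an integer $J$. Place $J\lfloor n^{1/4}\rfloor$ change points at equal distances, up to rounding, across $[\kappa n,(1-\kappa)n]$. Divide them into $J$ consecutive groups of equal size. Under $P_0$, the variables

$$\frac{P_k}{P_0}\,1\{P_k<n^{1/10}P_0\}$$

are independent, with mean $1-o(1)$ and variance at most $n^{1/10}$. Their average over any group tends to one in probability. Thus the mixture of the $P_k$ in each group is within $o(1)$ of $P_0$ in total variation.

Success under $P_k$ requires $\hat\tau$ to be within $\xi n$ of the group containing $k$. Any point is that close to at most a fraction $2\xi/(1-2\kappa)+3/J$ of the groups. The average success probability is therefore at most this fraction plus $o(1)$. Let $J\to\infty$. ∎

## 5. Proofs: Oracle property and weak convergence

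The assumptions of Theorem 2.2 hold throughout this section.

**Lemma 5.1.** *For either half of the sample,*

$$\max_{|i-\tau|\le66\bar N}\{H^2(p_i,\hat p)+H^2(q_i,\hat q)\}=O_p(\hat e),\qquad \hat e=o_p(D_n). \tag{5.1}$$

*Moreover, $\hat d/D_n\to1$ in probability and $|\check\tau-\tau|=O_p(1/D_n)$.*

**Proof.** Put $r=\bar N/n$. By Theorem 3.1 and Lemmas 4.1 and 4.4, $r=o_p(|\Delta_n|)$, and $r\ge c\rho_n$ on $E_n$. Hence (A2) gives $D(r)=o_p(D_n)$.

On $E_n$ we have $\eta_n^2\le C/\hat w\le CD(r)$. By (4.3), $\hat e\asymp D(r)$.

With probability tending to one, the two blocks used in Step 3 lie on the correct sides of $\tau$ and within $66\bar N$ of it. Their positions are determined by $S_1,\dots,S_9$, so Lemma 4.5 applies conditionally on these classes. Both level errors are $O_p(r)$. The Lipschitz condition and Lemma 4.1(B) give (5.1). The claim about $\hat d$ follows from the triangle inequality.

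Now condition on $S_1,\dots,S_{10}$. With probability tending to one, (4.1) and (5.1) give

$$E\exp\{T_{\hat p,\hat q}(y_i)/16\}\le e^{-D_n/100}$$

for all relevant $i\le\tau$ in $S_{11}$. The same bound holds for $-T_{\hat p,\hat q}$ when $i>\tau$.

The difference between the criterion at $k$ and at $\tau$ is a partial sum of these variables. By the maximal inequality for nonnegative supermartingales, the probability that some such sum with at least $j$ terms is nonnegative is at most $2e^{-jD_n/100}$. Since $S_{11}$ has spacing 22 and $D_n\le1$, the last assertion follows. ∎

Let $Z(k)=\pi^*(k)/\pi^*(\tau)$. Explicitly,

$$Z(k)=\prod_{\tau<i\le k}\frac{f(\varepsilon_i+\Delta_n)}{f(\varepsilon_i)}\quad(k\ge\tau),\qquad Z(k)=\prod_{k<i\le\tau}\frac{f(\varepsilon_i-\Delta_n)}{f(\varepsilon_i)}\quad(k\le\tau). \tag{5.2}$$

Note that $nD_n\ge cnD(\rho_n)=c/\rho_n\to\infty$.

**Lemma 5.2.** *We have $1/\sum_kZ(k)=O_p(D_n)$. For every $\xi>0$,*

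$$\lim_{K\to\infty}\limsup_{n\to\infty}P\Big(D_n\sum_{|k-\tau|>K/D_n}Z(k)>\xi\Big)=0.$$

*Both statements remain true if the errors and (5.2) are extended to all integers.*

**Proof.** We have $EZ(k)\le1$ and $E\sqrt{Z(k)}=(1-D_n)^{|k-\tau|}$. For $|k-\tau|\le\xi/D_n$ it follows that $E(1-\sqrt{Z(k)})^2\le2\xi$, and hence $P(Z(k)<1/4)\le8\xi$. There are at least $\xi/D_n$ such indices. With probability at least $1-16\xi$, half of them have $Z(k)\ge1/4$. This proves the first statement.

On each side of $\tau$, the process $Z$ is a nonnegative supermartingale started at one. Thus $\max_kZ(k)=O_p(1)$. Furthermore,

$$E\sum_{|k-\tau|>K/D_n}\sqrt{Z(k)}\le2e^{-K}/D_n.$$

The bound $Z(k)\le(\max_jZ(j))^{1/2}\sqrt{Z(k)}$ gives the second statement. ∎

**Proof of Theorem 2.2.** Fix a parity $\nu$ and put $\lambda=\hat d/\hat e$ for that half. By Lemma 5.1, $\lambda\to\infty$ in probability. The radius of $V^\nu$ is

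$$\lambda^{1/4}/\hat d=\lambda^{-3/4}/\hat e=o_p(\hat w).$$

For every fixed $K$, with probability tending to one, $V^\nu$ therefore contains all indices within $K/D_n$ of $\tau$ and lies in the range covered by (5.1).

Define $\mathcal L^\nu(k)$ like $\hat{\mathcal L}^\nu(k)$, with $p_i,q_i$ in place of their estimates. Conditionally on half $\nu$, both are product densities for the observations of the other half in $V^\nu$. The true density is $\mathcal L^\nu(\tau)$. For product densities, $\|P-Q\|_1^2\le8\mathbf H^2(P,Q)$. Hence (5.1) gives

$$\max_k\|\hat{\mathcal L}^\nu(k)-\mathcal L^\nu(k)\|_1=O_p\big((|V^\nu|\hat e)^{1/2}\big)=O_p(\lambda^{-3/8}). \tag{5.3}$$

Put

$$Z^\nu(k)=\frac{\mathcal L^\nu(k)}{\mathcal L^\nu(\tau)},\qquad \hat Z^\nu(k)=\frac{\hat{\mathcal L}^\nu(k)}{\mathcal L^\nu(\tau)}.$$

The conditional mean of $|\hat Z^\nu(k)-Z^\nu(k)|$ is at most the distance in (5.3). Since $D_n|V^\nu|=O_p(\lambda^{1/4})$, the conditional Markov inequality yields

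$$D_n\sum_{k\in V^\nu}|\hat Z^\nu(k)-Z^\nu(k)|=O_p(\lambda^{-1/8})=o_p(1). \tag{5.4}$$

The supermartingale inequality gives $\max_kZ^\nu(k)=O_p(1)$. It also shows that $\max_k\hat{\mathcal L}^\nu(k)/\hat{\mathcal L}^\nu(\tau)$ is bounded in probability under the density $\hat{\mathcal L}^\nu(\tau)$. By (5.3), this remains true under the true density. Since $\hat Z^\nu(\tau)$ has conditional mean at most one, $\max_k\hat Z^\nu(k)=O_p(1)$.

Let $V^*=V^0\cap V^1$. When $\tau\in V^*$, we have $Z=Z^0Z^1$ on $V^*$. Moreover,

$$|\hat Z^0\hat Z^1-Z^0Z^1|\le\hat Z^0|\hat Z^1-Z^1|+Z^1|\hat Z^0-Z^0|.$$

Use (5.4) on $V^*$ and Lemma 5.2 outside it. This gives

$$\sum_k\big|\hat Z^0(k)\hat Z^1(k)1_{V^*}(k)-Z(k)\big|=o_p(1/D_n)=o_p\Big(\sum_kZ(k)\Big).$$

The two vectors on the left normalize to $\hat\pi$ and $\pi^*$, which proves (2.3). ∎

**Proof of Theorem 2.3.** (A) By Lemma 5.2, $\pi^*$ concentrates within $O_p(1/D_n)$ of $\tau$. By (2.3), so does $\hat\pi$.

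(B) Let $X$ be uniform on $[0,1]$ and independent of the data. Put

$$\Upsilon=\sum_{k<\tau}\pi^*(k)+X\pi^*(\tau).$$

If $\tau$ is drawn uniformly from $\{1,\dots,n\}$, then $\Upsilon$ is exactly uniform.

Define $\Upsilon_\infty$ in the same way from (5.2) extended to all integers. Its law does not depend on $h$ or $\tau$. By Lemma 5.2, $\Upsilon-\Upsilon_\infty\to0$ in probability, uniformly over $\tau/n\in[\kappa',1-\kappa']$, for every $\kappa'>0$. Averaging over $\tau$ shows that $\Upsilon_\infty$ is asymptotically uniform. Hence so is $\Upsilon$ at the given change point.

By (2.3), $\hat\Pi(\tau-1)+X\hat\pi(\tau)$ is asymptotically uniform as well. This gives the coverage bound. If $\Delta_n\to0$, then $\hat\pi(\tau)=O_p(D_n)+o_p(1)=o_p(1)$, and the coverage converges to $1-\beta$.

(C) Under the uniform prior, the posterior loss of $\hat x$ exceeds the oracle's minimum by at most $\sum_k|\hat\pi(k)-\pi^*(k)|$. The expectation of this sum tends to zero uniformly over $\tau/n\in[\kappa',1-\kappa']$, for every $\kappa'>0$. Average over $\tau$ and let $\kappa'\to0$.

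(D) A location family with finite Fisher information is locally asymptotically normal (van der Vaart, 1998, Chapter 7). In particular, the sum of $\lfloor1/(I\Delta_n^2)\rfloor$ consecutive log ratios on either side in (5.2) converges to $N(-1/2,1)$. The probability that one of these ratios vanishes tends to zero.

For random walks with i.i.d. steps in each row, such convergence implies functional convergence to the corresponding Lévy process (Kallenberg, 2002, Theorem 16.14). The two sides are independent, so on compact intervals

$$\log Z\big(\tau+\lfloor t/(I\Delta_n^2)\rfloor\big)\ \Rightarrow\ W(t)-|t|/2.$$

Since $D_n\sim I\Delta_n^2/8$, Lemma 5.2 controls the tails. The rescaled oracle posterior thus converges in distribution to the random law with density proportional to $\exp\{W(t)-|t|/2\}$. By (2.3), the same holds for $\hat\pi$. The limiting density is positive, so its median is unique, and the continuous mapping theorem completes the proof. ∎
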